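\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}[1]{#1^{\sf T}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Min-Max Differential Inequalities and Robust Tubes:\\ A Short Proof via Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Villanueva, Quirynen, Diehl, Chachuat and Houska that derives robust forward invariance of a convex tube from a min-max differential inequality for its support function. We give a short proof, based on an explicit feedback law and one Gronwall estimate. It applies to locally Lipschitz input-affine systems with a compact convex control set and a compact disturbance set, and to compact convex tubes whose support function is absolutely continuous in time in each direction. The inequality is required at almost every time for all directions at once, which is how those authors use it in model predictive control. Their printed statement lets the exceptional times depend on the direction, and a rotating square shows that it is then false. We prove that it remains true in that form when the cross-sections are strictly convex or are axis-parallel boxes.
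\end{abstract}

\section{Introduction}
\label{sec:intro}

Tube-based model predictive control (MPC) handles disturbances by planning a moving set of states in place of a single trajectory~\cite{Langson2004}. Such a plan is useful only if some feedback law keeps the state in the set whatever the disturbance does. The moving set is then called a robust forward invariant tube (RFIT).

For nonlinear input-affine systems, Villanueva, Quirynen, Diehl, Chachuat and Houska \cite[Theorem~2]{VQDCH} proposed a sufficient condition in which no feedback law appears: a min-max differential inequality for the support function of the tube. This condition underlies later ellipsoidal and polytopic MPC schemes~\cite{Villanueva2017,Feng2019}. The argument in \cite[Appendix~A]{VQDCH}, the only one we know for general convex tubes, has two stages. First, for smooth sets of positive curvature, a feedback law is built from the inverse Gauss map, its regularity is deduced from sensitivity theory, and the enclosure theorem of~\cite{VHC} is applied. Second, general sets are smoothed by means of two lemmas from~\cite{VHC}, and a limit of feedback laws is taken.

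An older approach to invariance comes from differential games. The extremal aiming rule of Krasovskii and Subbotin~\cite{KS} pushes the state towards the nearest point of the tube and estimates the growth of the distance. We refer to~\cite{CLS} for its proximal form and to~\cite{CP} for invariance in games from the viewpoint of viability theory. For linear systems, Kurzhanski and V\'alyi~\cite{KV} differentiate the distance to a convex tube through its support function, and this is the closest precedent for our argument. Adding a quadratic penalty to the aiming rule is an idea of Osipov and Kryazhimskii~\cite{OK}. A related Gronwall estimate was recently used in \cite[Lemma~1]{Lai2026} for polytopes with fixed normals under a given linear feedback.

The present paper combines these ideas into a direct proof. Two observations keep it short. First, if the weight of the penalty equals the distance to the tube, then the aiming rule becomes an explicit formula, continuous outside the tube, whose error is absorbed by Gronwall's inequality. Second, the min-max inequality itself makes the distance along a trajectory the sum of a linear and a nonincreasing function, which is all the regularity we need. The proof uses only the projection inequality for convex sets, the differentiability of monotone functions and Gronwall's inequality. It needs no smoothing, no limit of feedback laws and no enclosure theorem. It also avoids the viability theorems, time discretizations and measurable selections that usually accompany extremal aiming.

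One point in the statement needs correction. The inequality involves a time $t$ and a direction $c$. Where it is applied in \cite[problem~(13) and Appendix~B]{VQDCH}, it holds \emph{for almost every $t$, for all $c$}. We prove the theorem in this form, for arbitrary compact convex cross-sections. In the printed statement of \cite[Theorem~2]{VQDCH} the quantifiers come in the opposite order. Read literally, that statement is false, as we show by an example. We also show that it is true for strictly convex cross-sections and for axis-parallel boxes.

Sect.~\ref{sec:problem} fixes the setting, and Sect.~\ref{sec:main} gives the feedback law and the main theorem. The opposite order of quantifiers is treated in Sect.~\ref{sec:order}, and the counterexample in Sect.~\ref{sec:case}. Conclusions are drawn in Sect.~\ref{sec:conclusion}.

\paragraph*{Notation and preliminaries}
Norms are Euclidean, $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $\mathbb K^n_C$ is the family of nonempty compact convex subsets of $\R^n$. For $Z\in\mathbb K^n_C$, we write $V[Z](c):=\max_{z\in Z}\tr{c}z$ for the support function and $P_Z(\xi)$ for the unique point of $Z$ nearest to $\xi$. The point $p=P_Z(\xi)$ satisfies the projection inequality
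\begin{equation}
\label{eq:proj}
\forall z\in Z,\quad \tr{(\xi-p)}(z-p)\le 0\,.
\end{equation}
If $\xi\notin Z$, this says that the unit vector $c=(\xi-p)/\|\xi-p\|$ has $\tr{c}p=V[Z](c)$. Consequently,
\begin{equation}
\label{eq:dual}
\dist(\xi,Z)=\max_{\|c\|\le 1}\left(\tr{c}\xi-V[Z](c)\right).
\end{equation}
Indeed, each term is at most $\tr{c}(\xi-p)\le\|\xi-p\|$, with equality for the unit vector above if $\xi\notin Z$, and for $c=0$ otherwise.

We also use two facts about real functions on $[a,b]$. By Lebesgue's theorem, a nonincreasing function $h$ has an integrable derivative almost everywhere (a.e.), and $h(t)-h(a)\le\int_a^t\dot h$. By Gronwall's inequality, a continuous function $h\ge0$ that satisfies $h(t)\le C\int_a^t h$ for some constant $C$ and all $t$ is identically zero.

\section{Problem Formulation}
\label{sec:problem}

On an interval $I=[t_1,t_2]$, we study the system
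\begin{equation}
\label{eq:ode}
\dot x(t)=g(x(t),u(t),w(t))\,,\qquad g(\xi,\nu,\omega):=f(\xi,\omega)+G(\xi)\nu\,,
\end{equation}
with state $x(t)\in\R^{n_x}$, control $u(t)\in U\subseteq\R^{n_u}$ and disturbance $w(t)\in W\subseteq\R^{n_w}$.

\begin{assumption}
\label{ass:sets}
Both $U$ and $W$ are nonempty and compact, and $U$ is convex.
\end{assumption}

\begin{assumption}
\label{ass:lip}
The map $f$ is continuous, and it is locally Lipschitz in $\xi$, uniformly for $\omega\in W$. The map $G$ is locally Lipschitz.
\end{assumption}

These conditions follow from Assumptions~1 and~2 of~\cite{VQDCH}.\footnote{Uniformity in $\omega$ is the usual meaning of the Lipschitz condition there, and it cannot be dropped. Take $G=0$, $W=[0,1]$ and $f(\xi,\omega)=4\omega\xi/(\omega^2+|\xi|)$, with $f(0,0)=0$. This $f$ is continuous, and Lipschitz in $\xi$ for each fixed $\omega$. The tube $Y\equiv\{0\}$ satisfies \eqref{eq:DI} below, but the trajectory $x(t)=t^2$, driven by $w(t)=t$, leaves it.} That paper also asks for $W$ to be convex, for $U$ to have interior points and for $G$ to be continuously differentiable. None of this is needed here.

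A \emph{trajectory} is an absolutely continuous function $x:[a,b]\to\R^{n_x}$, with $[a,b]\subseteq I$, that satisfies \eqref{eq:ode} a.e.\ for some functions $u:[a,b]\to U$ and $w:[a,b]\to W$. We do not require $u$ and $w$ to be measurable.

\begin{definition}
\label{def:rfit}
A map $Y:I\to\mathbb K^{n_x}_C$ is an RFIT if there is a Borel function $\mu:I\times\R^{n_x}\to U$ with the following property: every trajectory with $x(a)\in Y(a)$ and $u(t)=\mu(t,x(t))$ a.e.\ satisfies $x(t)\in Y(t)$ for all $t\in[a,b]$.
\end{definition}

This is \cite[Definition~1]{VQDCH} for convex tubes. Being bounded and Borel, the law $\mu$ is integrable on bounded sets and along every trajectory.

\section{A Sufficient Condition for Robust Forward Invariant Tubes}
\label{sec:main}

Given $Y:I\to\mathbb K^{n_x}_C$, we denote its support function and its faces by
\[
v(t,c):=V[Y(t)](c)\,,\qquad \Psi_t(c):=\{\xi\in Y(t)\mid \tr{c}\xi=v(t,c)\}\,.
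\]
The min-max differential inequality reads
\begin{equation}
\label{eq:DI}
D^-v(t,c)\ \ge\ H(t,c):=\min_{\nu\in U}\ \max_{\xi\in\Psi_t(c),\ \omega\in W}\ \tr{c}g(\xi,\nu,\omega)\,,
\end{equation}
where, for $t>t_1$,
\[
D^-v(t,c):=\limsup_{s\uparrow t}\frac{v(t,c)-v(s,c)}{t-s}\,.
\]
Wherever the time derivative $\dot v(t,c)$ exists, it equals $D^-v(t,c)$, and \eqref{eq:DI} is exactly inequality~(5) of~\cite{VQDCH}. Writing $D^-v$ spares us the assumption that this derivative exists.

The feedback law is made of two projections. Let
\[
p(t,\xi):=P_{Y(t)}(\xi)\,,\qquad d(t,\xi):=\|\xi-p(t,\xi)\|\,,
\]
and fix any $\nu_0\in U$. Omitting the arguments of $p$ and $d$, we set
\begin{equation}
\label{eq:mu}
\mu(t,\xi):=
\begin{cases}
P_U\!\left(-\dfrac{\tr{G(p)}c}{d}\right)\ \text{ with }\ c:=\dfrac{\xi-p}{d} & \text{if } \xi\notin Y(t),\\[2ex]
\nu_0 & \text{if } \xi\in Y(t).
\end{cases}
\end{equation}
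Outside the tube, $\mu$ minimizes $\tr{c}G(p)\nu+\frac d2\|\nu\|^2$ over $\nu\in U$. It is thus the penalized aiming rule described in Sect.~\ref{sec:intro}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:sets} and~\ref{ass:lip}, suppose that $Y:I\to\mathbb K^{n_x}_C$ has the following properties:
\begin{enumerate}
\item[(i)] for each $c\in\R^{n_x}$, the function $v(\cdot,c)$ is absolutely continuous (for instance Lipschitz, with a constant that may depend on $c$);
\item[(ii)] there is a null set $N$ such that \eqref{eq:DI} holds for all $t\in(t_1,t_2]\setminus N$ and all $c\in\R^{n_x}$.
\end{enumerate}
Then $Y$ is an RFIT, with the feedback law \eqref{eq:mu}. More generally, a trajectory with $x(a)\in Y(a)$ stays in the tube provided that $u(t)=\mu(t,x(t))$ for a.e.\ $t$ at which $x(t)\notin Y(t)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
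The invariance argument uses \eqref{eq:mu} only through inequality \eqref{eq:aim}, which every exact minimizer of $\tr{c}G(p)\nu$ over $U$ also satisfies. It therefore applies as well to the boundary law of \cite[Corollary~3]{VQDCH}, extended to be constant along outer normals.
\end{remark}

Definition~\ref{def:rfit} constrains all closed-loop solutions, but it does not assert that they exist. In the ordinary sense, no choice of feedback can guarantee this. For $\dot x=u+w$ and $U=W=[-1,1]$, the tube $Y\equiv\{0\}$ satisfies (i) and (ii). A solution remaining in it needs $\mu(t,0)=-w(t)$ a.e., which cannot hold for every $w$. The standard remedy is to pass to the Krasovskii regularization
\[
K(t,\xi):=\bigcap_{\epsilon>0}\overline{\conv}\,\bigl\{\mu(s,\eta)\ \big|\ s\in I,\ |s-t|+\|\eta-\xi\|<\epsilon\bigr\}\,.
\]
The next corollary shows that the regularized closed loop has solutions, and that they too stay in the tube.

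\begin{corollary}
\label{cor:exist}
Under the hypotheses of Theorem~\ref{thm:main}, let $a\in[t_1,t_2)$, let $x_0\in Y(a)$, and let $w:I\to W$ be measurable. Then
\begin{equation}
\label{eq:incl}
\dot x(t)\in f(x(t),w(t))+G(x(t))K(t,x(t))\ \ \text{a.e.},\qquad x(a)=x_0\,,
\end{equation}
has an absolutely continuous solution on $[a,t_2]$, and every such solution stays in the tube.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\section{Tubes with Strictly Convex or Box Cross-Sections}
\label{sec:order}

We now turn to the order of quantifiers printed in \cite[Theorem~2]{VQDCH}:
\begin{enumerate}
\item[(ii$'$)] for each $c\in\R^{n_x}$, we have $\dot v(t,c)\ge H(t,c)$ for a.e.\ $t\in I$.
\end{enumerate}
Here every direction has its own null set, and the union of these sets may be all of $I$. This causes no harm when the faces of the tube move continuously. As in~\cite{VQDCH}, we call $Y(t)$ strictly convex if $\Psi_t(c)$ is a single point for every $c\neq0$. Points and nondegenerate ellipsoids are examples.

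\begin{corollary}
\label{cor:order}
Let Assumptions~\ref{ass:sets} and~\ref{ass:lip} hold, and let $Y:I\to\mathbb K^{n_x}_C$ satisfy (i) and (ii$'$). Suppose that, for a.e.\ $t$, all the functions $H(\cdot,c)$ are continuous at $t$. Then (ii) holds, and hence $Y$ is an RFIT. The continuity condition is met if $Y(t)$ is strictly convex for a.e.\ $t$, and also if every $Y(t)$ is an axis-parallel box.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\section{Case Study: A Rotating Square}
\label{sec:case}

Without an extra condition, (ii$'$) does not imply invariance. When a polygon rotates, a fixed direction is normal to an edge only at isolated times. Condition (ii$'$) then tests the dynamics at the vertices and nowhere else.

\begin{proposition}
\label{prop:counter}
Let $I=[0,1]$, $n_x=2$, $U=[-1,1]$, $W=\{0\}$, $G=0$, and
\[
f(\xi,\omega)=J\xi+(1-\|\xi\|^2)\,\xi\,,\qquad
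J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
Y(t)=e^{tJ}\conv\{\pm e_1,\pm e_2\}\,.
\]
Then each $v(\cdot,c)$ is Lipschitz and (ii$'$) holds with equality, but $Y$ is not an RFIT.
\end{proposition}

\begin{proof}
The four vertices $y_k(t)$ of $Y(t)$ lie on the unit circle, so $\dot y_k=Jy_k=f(y_k,0)$. The function $v(t,c)=\max_k\tr{c}y_k(t)$ is Lipschitz in $t$ with constant $\|c\|$. Fix $c\ne0$. Except at finitely many times, the maximum is attained at a single vertex $y_k(t)$. At such times $\Psi_t(c)=\{y_k(t)\}$ and
\[
\dot v(t,c)=\tr{c}\dot y_k(t)=\tr{c}f(y_k(t),0)=H(t,c)\,.
\]
For $c=0$, both sides vanish. This proves (ii$'$).

The control has no effect on the system, and
\[
x(t)=r(t)\,e^{tJ}\,\frac{e_1+e_2}{\sqrt2}\,,\qquad r(t)=\left(1+e^{-2t}\right)^{-1/2},
\]
is a solution, because $\dot r=(1-r^2)r$. It starts at $(e_1+e_2)/2\in Y(0)$. For $t>0$, the coordinates of $e^{-tJ}x(t)$ add up to $\sqrt2\,r(t)>1$, so $x(t)\notin Y(t)$.
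\end{proof}

These data satisfy Assumptions~1 and~2 of~\cite{VQDCH}. Hence Theorem~2 of that paper fails if its hypothesis is read as (ii$'$).

\section{Conclusions}
\label{sec:conclusion}

Under the assumptions of Theorem~\ref{thm:main}, the min-max differential inequality yields robust forward invariance through one estimate on the distance to the tube. The feedback law is explicit, and the cross-sections may have corners, flat faces or empty interior. In general, the exceptional set of times must be common to all directions. This requirement is automatic for strictly convex cross-sections and for axis-parallel boxes, but it has to be checked for polytopes whose facets rotate.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Step S1 records two properties of the feedback law. Step S2 bounds the distance to the tube by the integral of its derivative, and Step S3 estimates that derivative.

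\paragraph*{S1}
By (i), the functions $v(\cdot,\pm e_i)$ are bounded, so all the sets $Y(t)$ lie in a ball of some radius $R$ about the origin. Each $v(t,\cdot)$ is then $R$-Lipschitz. Hence $v$ is jointly continuous, and by \eqref{eq:dual} so is $d$. If $(s_k,\xi_k)\to(t,\xi)$, every cluster point $q$ of the bounded sequence $p(s_k,\xi_k)$ satisfies $d(t,q)=0$ and $\|\xi-q\|=d(t,\xi)$, which forces $q=p(t,\xi)$. Thus $p$ is continuous. It follows that $\mu$ is continuous on the relatively open set $\{d>0\}$. It is constant elsewhere, so it is Borel.

Let $\rho:=\max_{\nu\in U}\|\nu\|$. For $\xi\notin Y(t)$, apply \eqref{eq:proj} to the projection onto $U$ in \eqref{eq:mu} and multiply by $d$. With $\mu=\mu(t,\xi)$, this gives
\begin{equation}
\label{eq:aim}
\forall\nu\in U,\quad \tr{c}G(p)(\mu-\nu)\ \le\ d\,\tr{\mu}(\nu-\mu)\ \le\ \rho^2 d\,.
\end{equation}

\paragraph*{S2}
Let $x:[a,b]\to\R^{n_x}$ be a trajectory as in the last sentence of the theorem. Choose a closed ball $B$ containing this trajectory and the tube. On $B\times U\times W$, the function $g$ is bounded in norm by some $M$ and is Lipschitz in $\xi$ with some constant $L$. Set
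\[
\varphi_c(t):=\tr{c}x(t)-v(t,c)\,,\qquad
\delta(t):=d(t,x(t))=\max_{\|c\|\le1}\varphi_c(t)\,,
\]
where the last equality is \eqref{eq:dual}. For each fixed $c$ with $\|c\|\le1$, the function $\varphi_c$ is absolutely continuous by (i), and $\dot\varphi_c(t)\le M-H(t,c)\le 2M$ a.e.\ by (ii). So each function $\varphi_c(t)-2Mt$ is nonincreasing, and the same is true of their maximum $\delta(t)-2Mt$. Since $\delta(a)=0$, Lebesgue's theorem shows that $\dot\delta$ exists a.e.\ and that
\begin{equation}
\label{eq:int}
\forall t\in[a,b],\quad \delta(t)\le\int_a^t\dot\delta(s)\,\mathrm ds\,.
\end{equation}

\paragraph*{S3}
Consider a time $t\in(a,b)\setminus N$ at which $\dot\delta(t)$ exists, \eqref{eq:ode} holds, and either $\delta(t)=0$ or $u(t)=\mu(t,x(t))$. Almost every $t$ is of this kind. We claim that
\begin{equation}
\label{eq:claim}
\dot\delta(t)\le(L+\rho^2)\,\delta(t)\,.
\end{equation}
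If $\delta(t)=0$, then $t$ minimizes $\delta$, so $\dot\delta(t)=0$. Otherwise, let $p$ and $c$ be the vectors in \eqref{eq:mu} at the point $(t,x(t))$, and keep them fixed. By \eqref{eq:proj}, we have $p\in\Psi_t(c)$ and $\varphi_c(t)=\delta(t)$. The function $\delta-\varphi_c$ is nonnegative and vanishes at $t$, so its left difference quotients at $t$ are nonpositive. Taking their upper limit gives
\[
\dot\delta(t)-\tr{c}\dot x(t)+D^-v(t,c)\le0\,.
\]
With $x$, $u$, $w$ and $\delta$ evaluated at $t$, we obtain
\begin{align*}
\dot\delta
&\le \tr{c}g(x,u,w)-H(t,c) &&\text{by \eqref{eq:DI}}\\
&\le \tr{c}g(p,u,w)-H(t,c)+L\delta &&\text{since }\|x-p\|=\delta\\
&\le \min_{\nu\in U}\tr{c}g(p,\nu,w)-H(t,c)+(L+\rho^2)\delta &&\text{by \eqref{eq:aim}}\\
&\le (L+\rho^2)\delta &&\text{since }p\in\Psi_t(c),\ w\in W.
\end{align*}
This proves \eqref{eq:claim}. Together with \eqref{eq:int}, it gives $\delta(t)\le(L+\rho^2)\int_a^t\delta$ on $[a,b]$. By Gronwall's inequality $\delta\equiv0$, that is, $x(t)\in Y(t)$ for all $t\in[a,b]$. \qed

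\section{Proof of Corollary~\ref{cor:exist}}
\label{app:exist}

We have $K(t,\xi)\subseteq U$ everywhere. Outside the tube, $K(t,\xi)=\{\mu(t,\xi)\}$ by the continuity shown in Step S1. Every solution of \eqref{eq:incl} on an interval $[a,b]$ is therefore covered by the last sentence of Theorem~\ref{thm:main}, and it stays in the tube.

For existence we use the following standard theorem \cite[\S5]{Deimling}. If $F:[a,t_2]\times\R^n\to\mathbb K^n_C$ is bounded, measurable in $t$ and upper semicontinuous in $\xi$, then $\dot x\in F(t,x)$, $x(a)=x_0$, has an absolutely continuous solution on $[a,t_2]$.

The map $K$ has a closed graph, and its values are nonempty compact convex subsets of $U$. Hence it is upper semicontinuous. With $R$ as in Step S1, choose a continuous, compactly supported function $\chi:\R^{n_x}\to[0,1]$ that equals $1$ for $\|\xi\|\le R+1$. The existence theorem applies to
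\[
F(t,\xi):=\chi(\xi)\bigl(f(\xi,w(t))+G(\xi)K(t,\xi)\bigr)
\]
and provides a solution $x$. If there were a first time $b$ with $\|x(b)\|=R+1$, then $x$ would solve \eqref{eq:incl} on $[a,b]$. This would give $x(b)\in Y(b)$ and so $\|x(b)\|\le R$, a contradiction. Thus $x$ solves \eqref{eq:incl} on all of $[a,t_2]$. \qed

\section{Proof of Corollary~\ref{cor:order}}
\label{app:order}

Integrating (ii$'$) for a fixed direction $c$ gives, for all $s<t$ in $I$,
\[
\frac{v(t,c)-v(s,c)}{t-s}\ \ge\ \inf_{\tau\in[s,t]}H(\tau,c)\,.
\]
Letting $s\uparrow t$ proves \eqref{eq:DI} at every $t>t_1$ at which $H(\cdot,c)$ is continuous. The continuity condition therefore implies (ii).

It remains to verify this condition in the two cases. We have $H(\cdot,0)=0$, so let $c\ne0$. Since $g$ is uniformly continuous on compact sets, $H(\cdot,c)$ is continuous at $t$ whenever $\Psi_s(c)\to\Psi_t(c)$ in the Hausdorff metric as $s\to t$.

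Suppose that $Y(t)$ is strictly convex, and take $s_k\to t$ and $\xi_k\in\Psi_{s_k}(c)$. By Step S1, which did not use (ii), the sequence $(\xi_k)$ is bounded, and each of its cluster points $\xi$ satisfies $d(t,\xi)=0$ and $\tr{c}\xi=v(t,c)$. Hence $\xi_k$ converges to the only point of $\Psi_t(c)$, which gives the required convergence of faces.

If every $Y(s)$ is an axis-parallel box, its $i$th side is $[-v(s,-e_i),\,v(s,e_i)]$. The face $\Psi_s(c)$ is the product over $i$ of the upper endpoint, the lower endpoint or the whole side, according as $c_i>0$, $c_i<0$ or $c_i=0$. By (i), it depends continuously on $s$. \qed

\end{document}
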